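# Misinformation Prevention in Õ(mn^{3/4}) Time, and a Barrier to Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the misinformation prevention problem, we choose $k$ seeds for a positive cascade so as to save as many users as possible from a competing independent cascade. Tong and Du gave a $(1-1/e-\epsilon)$-approximation whose running-time bound is at least of order $mn$, and they asked whether nearly linear time is possible. We obtain the same guarantee in expected time $\tilde O(mn^{3/4}\epsilon^{-2}\min\{k,1/\epsilon\})$, on every directed network and for all propagation probabilities. The algorithm interrupts reverse searches that have become unlikely to meet the misinformation and completes them with a rare-event sampler. The remaining searches overlap so little that they can share forward simulations. We also give a conditional negative answer to the question. Under the $k$-Cycle Hypothesis, no constant-factor approximation runs in $O(m^{1.05})$ time, even for a single seed.

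## I. Introduction

A false story that has started to spread can be contested by a true one, if the true story reaches users first. Budak et al. [2] formulated the choice of its starting points as an optimization problem, the misinformation prevention (MP) problem. Its objective is monotone and submodular, so the benchmark ratio is $1-1/e$. This paper asks how quickly that ratio can be approached on a network with $n$ nodes and $m$ edges.

**Influence Maximization.** For a single cascade [3], the running time is now well understood. Borgs et al. [4] reduced the problem to maximum coverage by searching backwards from random nodes, which takes $\tilde O(km/\epsilon^2)$ time. Seddighin [5] and Zhang [6] recently removed the factor $k$.

**Misinformation Prevention.** With two cascades, a reverse search is useful only if the misinformation would have reached its root, and this event may be rare. Tong and Du [1] therefore simulate the misinformation first and search backwards from the nodes it reaches. Their algorithm is a $(1-1/e-\epsilon)$-approximation with probability $1-3/N$, and its expected time is

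$$O\!\left(\frac{mn(k\ln n+\ln N)(1+\max_1)}{\epsilon^2\,OPT_L}\right).\tag{1}$$

Here $\max_1$ is the value of the best single seed and $OPT_L$ is an estimated lower bound on the optimum. Since $OPT_L=O(k\max_1)$, this expression is never below the order $mn\ln n/\epsilon^2$, and it grows without bound as the optimum shrinks. They leave open whether $O(km\log n/\epsilon^2)$ time can be achieved.

**Contribution.** We prove two results.

1. The same approximation guarantee is attainable in expected time $\tilde O(mn^{3/4}\epsilon^{-2}\min\{k,1/\epsilon\})$, whatever the size of the optimum (Theorem 1).
2. An $O(m^{1+\delta})$-time constant-factor approximation with $\delta<1/19$ would refute the $k$-Cycle Hypothesis (Theorem 2). Under that hypothesis, the answer to the open question is no.

The algorithm divides reverse searches into two classes, according to their conditional probability of meeting the misinformation. Searches for which this probability becomes small contribute little in total, so a few expensive samples represent them. The other searches cannot often pass through a common node, since that node would then be a better seed than the optimum allows. A few forward simulations therefore suffice for all of them.

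**Organization.** Sec. II gives the model. Sec. III develops the sampling technique, and Sec. IV presents and analyzes the algorithm. Sec. V proves the lower bound, and Sec. VI concludes. Earlier work is credited where it is used and compared in Sec. IV-E.

## II. System Model

We use the independent cascade model of [1]. Each edge $e$ of a directed graph $G$ has a propagation probability $p_e$. The misinformation starts from a known set $S_r$, and the positive cascade starts at the same time from a set $S$. A user adopts whichever cascade arrives first, and the misinformation wins ties. A user is *saved* if it escapes the misinformation but would not have escaped with $S=\emptyset$. Let $f(S)$ be the expected number of saved users, written $f^*(S)$ in [1].

**Problem 1 (MP).** Given $G$, the probabilities, $S_r$ and $k\le n$, maximize $f(S)$ subject to $|S|\le k$.

Let $S_{\rm opt}$ be an optimal set and $OPT=f(S_{\rm opt})$. We assume $m\ge n\ge2$; if $m<n$, read $m+n$ for $m$. Real arithmetic and uniform random draws have unit cost. The notation $\tilde O$ hides powers of $\log(nN/\epsilon)$, where $1/N\le1/2$ is the allowed failure probability.

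### A. Realizations

Seeds inside $S_r$ are useless. We therefore merge $S_r$ into one node $s$, delete the edges entering $s$, and combine parallel edges. Let $V$ be the set of the other nodes. From now on $n=|V|$.

A *realization* $g$ makes each edge $e$ live independently with probability $p_e$, and dead otherwise. Write $u\to v$ if there is a live path from $u$ to $v$, and put $q_v=\Pr[s\to v]$. When $s\to v$, define

$$P_g(v)=\{u\in V:\operatorname{dis}_g(u,v)<\operatorname{dis}_g(s,v)\}.$$

By [1, Lemma 1], a node $v$ is saved exactly when $s\to v$ and $S$ meets $P_g(v)$. Thus

$$f(S)=\sum_{v\in V}\Pr[s\to v,\ P_g(v)\cap S\ne\emptyset]\ \ge\ \sum_{v\in S}q_v .\tag{2}$$

**Lemma 1.** Let $\lambda_0=\sum_xp_{sx}$. Let $f_x$ be the objective when $(s,x)$ is the only live edge leaving $s$. Then $|f(S)-\sum_xp_{sx}f_x(S)|\le\lambda_0^2n$ for all $S$.

*Proof.* The edge $(s,x)$ is the only live one with probability between $p_{sx}(1-\lambda_0)$ and $p_{sx}$. Two or more are live with probability at most $\lambda_0^2$. The two resulting errors have opposite signs, and each is at most $\lambda_0^2n$. ∎

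Both $OPT$ and the optimum of $\sum_xp_{sx}f_x$ are at least $\max_xp_{sx}\ge\lambda_0/n$. The case $\lambda_0=0$ is trivial. If $0<\lambda_0<\epsilon/n^2$, we scale all the $p_{sx}$ by a common factor so that $\lambda_0=\epsilon/n^2$. By Lemma 1, this changes approximation ratios by $O(\epsilon)$. We may therefore assume

$$\epsilon/n^3\le OPT\le n.$$

## III. Tested Reverse Sampling

### A. Sampling a rare connection

We first need to sample realizations with $s\to t$ when this event is rare. The analysis uses a directed, logarithmically lossy relative of an inequality that Kozma and Nitzan [11] conjectured for undirected percolation and that has since been proved (see [12]). Our argument is in the style of Burkholder's method for martingale transforms [13].

**Lemma 2.** Let $A$ be a nonempty set of nodes with $q_a\ge\alpha>0$ for all $a\in A$. For every node $t$ and every $\delta\in(0,1)$,

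$$\Pr[A\to t]\le \frac{9q_t}{\alpha}\ln\frac{2|A|}{\delta}+\delta .$$

*Proof.* Put $h=\alpha/(9\ln(2|A|/\delta))<1$. We may assume $q_t\le h$. Reveal, one at a time, the edges whose head is already known to reach $t$, until none remains. Fix $a\in A$. After $i$ steps, let $H_i$ be the conditional probability of $s\to t$, and let $D_i$ be that of the event $\{s\to a,\ s\not\to t\}$.

Switching the next edge from dead to live cannot create the latter event, because a path through that edge continues to $t$. If the switch destroys the event, it creates $s\to t$. Hence

$$D_{i+1}-D_i=-\kappa(H_{i+1}-H_i)$$

for some $\kappa\in[0,1]$ determined by the first $i$ steps. Define

$$\Phi_i=\mathbf 1[H_0,\dots,H_i\le h]\,\exp\!\Big(-\tfrac19\big(D_i/h+(1-H_i/h)^2\big)\Big).$$

Suppose $\Phi_i>0$. Put $x=(H_{i+1}-H_i)/h\ge-1$ and $\gamma=\kappa+2(1-H_i/h)\in[0,3]$. Then

$$\Phi_{i+1}/\Phi_i\le e^{(\gamma x-x^2)/9}\le1+\gamma x/9,$$

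since $e^{u-u^2}\le1+u$ for $u\ge-1/2$. As $x$ has conditional mean zero, $\Phi$ is a supermartingale. Also $\Phi_0\le e^{-(\alpha-h)/(9h)}$.

If $H$ never exceeds $h$ and $a\to t$, then $H=D=0$ at the end, and so $\Phi=e^{-1/9}$. This has probability at most $e^{2/9}e^{-\alpha/(9h)}\le\delta/|A|$. Finally, the martingale $H$ exceeds $h$ with probability at most $q_t/h$. A union bound completes the proof. ∎

The sampler uses multilevel splitting, as in RESTART [14]. Feng, Fu and Guo [10] also restart searches from saved states, in their $\tilde O(nm/\epsilon^2)$-time scheme for two-terminal reliability. We need a smaller cost per call.

**Lemma 3.** Let $L\ge0$ be an integer, $\xi\in(0,1/10)$, and $t$ a node. There is a number $\Gamma=\operatorname{polylog}(m2^L/\xi)$, depending only on $m,L,\xi$, and an algorithm with expected time $m\operatorname{polylog}(m2^L/\xi)$. Its output is within total variation $\xi$ of the output of an ideal procedure that does the following.

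- **(a)** It produces labels $\ell(v)\in\{0,\dots,L\}$ such that $q_v\le3\cdot2^{-\ell(v)}$ for all $v$, and $q_v\ge2^{-\ell(v)-1}$ whenever $\ell(v)<L$.
- **(b)** Given the labels, it returns each realization $g$ with $s\to t$ with probability $2^{\ell(t)}\Pr[g]/\Gamma$. Otherwise it returns nothing.

*Proof.* Let $\xi'=(\xi2^{-L}/m)^{C_0}$ for a large constant $C_0$. Treat edges of probability below $\xi'$ as dead. This lowers each $q_v$ by at most $m\xi'$ and changes the measure in (b) by $O(2^Lm\xi')$. Replace each remaining edge by a path of $O(\log(1/\xi'))$ edges whose probabilities are at least $1/2$ and have the correct product. We work in this graph, whose size is $m'=O(m\log(1/\xi'))$.

Call labels in $\{0,\dots,i\}$ *$i$-valid* if $q_v\le2^{1-\ell(v)}$ for all $v$, and $q_v\ge2^{-\ell(v)-1}$ whenever $\ell(v)<i$. The zero labeling is 0-valid, and $L$-valid labels satisfy (a) in the original graph.

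Suppose the labels are $i$-valid, with $i\le L$. Every edge $(u,v)$ has $q_v\ge q_u/2$, because a simple path to $u$ uses no edge leaving $u$. Consequently $\ell(v)\le\ell(u)+3$. Also $\ell(s)\le1$.

In a forward search from $s$, the *frontier* consists of the discovered but unexpanded nodes. Expanding a node reveals its outgoing edges. Run Split(0) with frontier $\{s\}$, and let $M_v$ count all expansions of $v$, including those later undone.

> **Algorithm 1: Split($j$)**
>
> While the frontier has a node with label at least $j$:
> - If it has a node with label above $j$, run Split($j+1$) and undo all its changes. Then run Split($j+1$) again with fresh coins.
> - Otherwise, expand the first frontier node with label $j$.

*Mean.* Omitting the undone calls leaves a plain search that always expands a frontier node of largest label. Start Split($j$) in any state, and let $\ell(v)\ge j$. The expected number of expansions of $v$ in a specified state is $2^{\ell(v)-j}$ times the probability that the plain search performs that expansion before all frontier labels fall below $j$. This follows by downward induction on $j$, since every excursion above $j$ is run twice from the same state.

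In particular, $\mathbb EM_v=2^{\ell(v)}q_v\le2$. Each call contains an expansion, each expansion lies in at most $L+1$ calls, and undoing a change costs no more than making it. A run thus takes expected time $O((L+1)m')$. With invalid labels, this bound grows by at most a factor $2^L$.

*Tail.* Whenever Split($j$) has control, its frontier lies in $A_j=\{v:\ell(v)\le j+3\}$. A suspended call resumes either at the top of its loop or at its second recursive call. In both cases, its expected number of further expansions of a given node $v$ is at most

$$2^{\ell(v)-j}\Pr[A_j\to v].$$

If $j+3\ge i$, this is at most 8. Otherwise Lemma 2, with $\alpha=2^{-j-4}$ and $\delta=2^{-i}$, bounds it by $O(L+\log m')$.

Now sum over the call stack. At the start and after every expansion, the conditional expected number of future expansions of $v$ is at most an integer $R=O((L+1)(L+\log m'))$. Repeated use of Markov's inequality gives $\Pr[M_v\ge2Rj]\le2^{-j}$ for all $j\ge1$. So some integer $\Gamma=O(R\log(R/\xi'))$, $\Gamma\ge3$, satisfies $\mathbb E(M_v-\Gamma)_+\le\xi'$ for all $v$.

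*Labels.* Average $\min(M_v,\Gamma)$ over $O(\Gamma^2\log(1/\xi'))$ runs. By Hoeffding's inequality, except with probability $\xi'$, this estimates $2^iq_v$ to within $1/4$ for every $v$ of label $i$. Raise the label to $i+1$ when the estimate is at most $3/4$. The new labels are $(i+1)$-valid. After $L$ rounds we have (a). The failure event contributes negligibly to the expected time.

*Sample.* Choose $j$ uniformly from $\{1,\dots,\Gamma\}$ and make one more run. If there is a $j$-th expansion of $t$, take the state at that moment and complete it with fresh coins. By the formula for the mean, the output has the measure in (b), apart from a missing mass of $\mathbb E(M_t-\Gamma)_+/\Gamma\le\xi'$. ∎

Until the proof of Theorem 1, every *call* to Lemma 3 is treated as a call to the ideal procedure.

### B. Searches with tests

The *reverse search* from a root $v$ visits nodes of $V$ in breadth-first order along reversed live edges, with ties broken in a fixed way. After visiting a node it *expands* it, which here means revealing its incoming edges. The search ends successfully once it has finished the first layer that receives a live edge from $s$. It ends unsuccessfully if it runs out of nodes. So it succeeds exactly when $s\to v$, and in that case the visited set is $P_g(v)$.

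A *tested search* has three parameters: a set $Z\subseteq V$ of seeds already chosen, rates $y_u\in[0,1]$, and a threshold $\eta=2^{-L}$. On visiting $u$, and before expanding it, the search does the following.

1. If $u\in Z$, it aborts.
2. Otherwise, with probability $y_u$, it performs a *test*. It calls Lemma 3 with $t=v$, on the network in which the edges revealed by this search are fixed to their states.
3. If the test gives $\ell(v)=L$, the search is *cut* and stops. Otherwise the test *passes* and the search continues.

Tests use private coins and see nothing else of the realization. The *load* of $u$ is

$$\operatorname{load}(u)=\sum_v\Pr[\text{the tested search from }v\text{ expands }u].$$

Assigning separate private coins to each visited node shows that loads can only decrease when $Z$ or the rates grow. We also define

$$b(u)=\sum_v\Pr[s\to v,\text{ and the reverse search visits }u\text{ with neither }u\text{ nor an earlier node in }Z].$$

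Stopping at chosen seeds is due to Guo et al. [15]. Choosing these seeds at random, with weights given by search cost, is due to Zhang [6]. Part (ii) below adapts his bound.

**Lemma 4.**

- **(i)** Summed over all roots, the expected number of passed tests at $u$ is at most $y_ub(u)/\eta$. It is zero if $\eta=1$.
- **(ii)** If $Z$ contains $z<k$ independent draws from a distribution $\pi$ on $V$, then $\mathbb E\sum_u\pi(u)b(u)\le OPT/(z+1)$.

*Proof.* (i) After a passed test, the conditional probability of $s\to v$ is at least $\eta$, by Lemma 3(a). Hence

$$\eta\Pr[\text{pass at }u]\le\Pr[\text{test at }u,\ s\to v].$$

The right side sums over $v$ to at most $y_ub(u)$. If $\eta=1$, then $L=0$ and every test cuts.

(ii) Enlarging $Z$ only decreases $b$, so suppose that $Z$ consists of the draws. Make one further draw. For each pair $(g,v)$ with $s\to v$, at most one of the $z+1$ draws is visited strictly before all the others. If one is, the draws meet $P_g(v)$. By symmetry and (2), $(z+1)\,\mathbb E\sum_u\pi(u)b(u)$ is at most the expected value of $f$ on the $z+1$ draws, which is at most $OPT$. ∎

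### C. Sharing a realization

Searches with small loads are only weakly dependent, even on a common realization. Beck, Impagliazzo and Lovett [16] proved concentration bounds of this kind for families of decision trees. We need the following moment form.

**Lemma 5.** Suppose all loads are at most $c$. Let $B$ be a positive integer and $\Delta=cB+1$. Run the tested searches from all roots on one realization, with independent private coins. Let $Y_v\in\{0,1\}$ be determined by the coins and the first $B$ expansions of the search from $v$. Put $X=\sum_vY_v$ and $\mu=\mathbb EX$. Then

$$\mathbb EX^j\le\prod_{i=0}^{j-1}(\mu+i\Delta),\qquad \mathbb Ee^{xX/\Delta}\le(1-x)^{-\mu/\Delta}\quad(0\le x<1).$$

*Proof.* Fix roots $v_1,\dots,v_j$, and condition on their coins and their first $B$ expansions. This fixes the incoming edges of a set $Q$ of at most $jB$ nodes. All other edges remain independent.

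For any other root, compare its search with the search obtained by resampling the incoming edges of $Q$. The second search has the unconditional law, and the two agree unless it expands a node of $Q$. So the conditional mean of $X$ is at most $j+\mu+c|Q|\le\mu+j\Delta$.

Multiplying by $Y_{v_1}\cdots Y_{v_j}$, taking expectations and summing over the roots gives $\mathbb EX^{j+1}\le(\mu+j\Delta)\mathbb EX^j$. The second bound follows from the binomial series. ∎

## IV. The Algorithm

### A. The Idea

We first choose $Z$ and the rates so that every load is $O(\nu)$, for a parameter $\nu$. Up to factors depending on $\epsilon$ and logarithms, the searches that are cut can then be represented with $n/\nu$ calls to Lemma 3. By Lemma 5 with $B\approx\sqrt n$, the other searches need forward simulations of total cost about $m\nu\sqrt n$. The two costs balance at $\nu=n^{1/4}$.

Assume $\epsilon\le1/10$. Let $\Lambda=\lceil C\ln(nN/\epsilon)\rceil$ for a large constant $C$, and use $\xi=e^{-\Lambda}$ in Lemma 3. We call a probability *negligible* if it is at most $e^{-\Lambda/100}$.

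A *run* of the algorithm takes a guess $U\in[\epsilon/n^3,2n]$ for $OPT$ and sets

$$\nu=n^{1/4},\qquad \rho=\lceil\log_2n\rceil+2,\qquad z=\Big\lfloor\frac{\epsilon k}{\rho+2}\Big\rfloor,\qquad\theta=\frac U{z+1},\qquad\omega=\frac{\epsilon^2U}{k\Lambda}.$$

Each sample will have weight $\omega$. Let $\eta=2^{-L}$ be the smaller of 1 and the least power of two that is at least $\theta/\nu$. Then $\eta\le2\theta/\nu$ and $L=O(\Lambda)$. Finally put

$$K=\theta/\omega=\tilde O(\epsilon^{-2}\min\{k,1/\epsilon\}).$$

Since $z+1\le k$, we have $K\ge\Lambda/\epsilon^2$.

### B. Bounding the Loads

> **Algorithm 2: Preparation**
>
> 1. Apply Lemma 3 to the whole network. Let $Z$ consist of $z$ nodes of $V$ with the smallest labels.
> 2. Add to $Z$ $z$ independent draws with probabilities proportional to $1+\deg^-(u)$.
> 3. Put $A=V$. While $A\neq\emptyset$, for at most $\rho$ rounds:
>    - Add to $Z$ $z$ independent uniform draws from $A$.
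>    - Set $y_u=\min\{1,n/(\nu|A|)\}$ for all $u\in A$.
>    - Estimate all loads from $\lceil\Lambda n/\nu\rceil$ tested searches with independent uniform roots and fresh realizations.
>    - Remove from $A$ the nodes whose estimated load is at most $16\nu$.
> 4. If $A\ne\emptyset$, fail.

The rates never decrease, and $|Z|\le(\rho+2)z\le\epsilon k$.

**Lemma 6.** For every $U$, the probability that Algorithm 2 does not fail and yet leaves some load above $32\nu$ is negligible. If $U\ge OPT$, then the following also hold.

- **(i)** Every $u\in V\setminus Z$ has $q_u\le6\theta$.
- **(ii)** $\mathbb E\sum_u(1+\deg^-(u))b(u)\le2m\theta$. After any round, $\mathbb E\sum_uy_ub(u)\le\rho n\theta/\nu$.
- **(iii)** The algorithm fails with probability at most $1/8$.
- **(iv)** It makes $\tilde O(n/\nu)$ calls in expectation and does $\tilde O(mn/\nu)$ other work.

*Proof.* By the Chernoff bound, except with negligible probability, every round removes the nodes of load at most $8\nu$ and retains those of load above $32\nu$. Loads never increase, so the first claim follows. Now let $U\ge OPT$.

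(i) If $\ell(u)=L$ in Step 1, then $q_u\le3\eta\le6\theta$. Otherwise $u$ and the $z$ nodes chosen in Step 1 are each reached with probability at least $2^{-\ell(u)-1}\ge q_u/6$. By (2), $(z+1)q_u/6\le OPT$.

(ii) The first bound is Lemma 4(ii) applied to Step 2. The same lemma shows that, in each round, the average of $b$ over the current set $A$ has conditional expectation at most $\theta$. The rates assigned in that round sum to at most $n/\nu$. Summing over the rounds gives the second bound.

(iii) Consider a round, and let $y$ be the common rate on $A$. By Lemma 4(i), the expected number of passed tests on $A$, summed over roots, is at most $y(\nu/\theta)\sum_{u\in A}b(u)$.

Suppose $y<1$. Each visit to $A\setminus Z$ is tested with probability $y$, and each search is cut at most once. Therefore

$$y\sum_{u\in A}\operatorname{load}(u)\le n+y\,\frac\nu\theta\sum_{u\in A}b(u).$$

If $y=1$, every expansion in $A$ follows a passed test, so this inequality holds without the term $n$. In both cases the expected average load on $A$ is at most $2\nu$. By Markov's inequality, the expected fraction of $A$ with load above $8\nu$ is at most $1/4$. So $A$ remains nonempty with probability at most $n4^{-\rho}\le1/16$, plus a negligible term.

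(iv) A search with a uniform root makes at most $1+\frac{\nu}{n\theta}\sum_uy_ub(u)$ tests in expectation. By (ii), this has expectation at most $1+\rho$. The other work of a search is $\tilde O(m)$. ∎

### C. Estimating the Objective

Fix $Z$ and the rates. The gain of a set $S$ over $Z$ is

$$f_Z(S)=f(S\cup Z)-f(Z)=\sum_v\Pr[s\to v,\ P_g(v)\cap Z=\emptyset,\ P_g(v)\cap S\ne\emptyset].$$

On the event in this sum, the tested search from $v$ is either cut or ends successfully. Write $f_Z=f_{\rm cut}+f_{\rm uncut}$ accordingly. Set

$$B=\lceil\sqrt n\rceil,\qquad\Delta=32\nu B+1=O(n^{3/4}),\qquad T=\Big\lceil\frac\Lambda{\epsilon^2}+\frac{\Delta\Lambda}\omega\Big\rceil .$$

> **Algorithm 3: Sampling**
>
> 1. *Cut searches.* Make a Poisson number of trials, with mean $n\eta\Gamma/\omega$. In each trial, run a tested search from a uniform root $v$ on a fresh realization. If it is cut, and Lemma 3(b) returns a completion $g$ of the revealed edges, compute $P_g(v)$. Keep this set if it avoids $Z$.
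> 2. *Uncut searches.* In each of $T$ independent realizations $g$, find the nodes reachable from $s$ in $G-Z$. Select each of them independently with probability $1/(T\omega)$. Run a tested search on $g$ from each selected node $v$, and keep $P_g(v)$ if the search ends successfully.

Let $\hat f(S)$ be $\omega$ times the number of kept sets that meet $S$, counted with multiplicity.

**Lemma 7.** Suppose all loads are at most $32\nu$, and put $W=\max\{U,OPT\}$. Except with negligible probability,

$$\hat f(S)\le f_Z(S)+4\epsilon W\ \text{ for all }|S|\le k,\qquad \hat f(S_{\rm opt})\ge f_Z(S_{\rm opt})-3\epsilon W .$$

*Proof.* Fix $S$ with $|S|\le k$. We use $f_Z(S)\le W$ and $\epsilon^2W/\omega\ge k\Lambda$ throughout.

*Step 1.* At a cut we have $2^{\ell(v)}=1/\eta$. By Lemma 3(b), a trial therefore keeps a set meeting $S$ with probability exactly $f_{\rm cut}(S)/(n\eta\Gamma)$. The number of such sets is Poisson with mean $f_{\rm cut}(S)/\omega$. After multiplication by $\omega$, its error exceeds $\epsilon W$ with probability at most $2e^{-k\Lambda/3}$.

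*Step 2, before selection.* Imagine running the tested searches from all roots in each realization. In one realization, let $X$ count the searches that end successfully with a set meeting $S$. Then $\mathbb EX=f_{\rm uncut}(S)$. Each counted root $v$ is reachable in $G-Z$, since all nodes of a shortest path from $s$ to $v$, other than $s$, lie in $P_g(v)$.

Write $X=X'+X''$, where $X'$ counts the searches with at most $B$ expansions. Bars will denote averages over the $T$ realizations. Lemma 5 with $x=\epsilon/2$, together with $-\ln(1-x)\le x+x^2$, gives

$$\Pr[\bar X'\ge\mathbb EX'+\epsilon W]\le\exp\Big(-\frac{T\epsilon^2W}{4\Delta}\Big)\le e^{-k\Lambda/4}.$$

Next, $X''$ is at most the number $X^*$ of all searches that make more than $B$ expansions. This number does not depend on $S$. The loads give $\mathbb EX^*\le32\nu n/B\le\Delta$. Whether a search makes a $(B+1)$-st expansion is determined by its coins and its first $B$ expansions. So Lemma 5 with $x=1/2$ applies to $X^*$ and yields

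$$\Pr[X^*>\Delta\Lambda]\le2e^{-\Lambda/2}.$$

Thus, outside a single event of probability $2Te^{-\Lambda/2}$, we have $X''=\min(X'',\Delta\Lambda)$ in all the realizations and for all $S$. By the Chernoff bound, the average of these truncated variables exceeds $\mathbb EX''+\epsilon W$ with probability at most

$$\exp\Big(-\frac{T\epsilon^2W}{3\Delta\Lambda}\Big)\le e^{-k\Lambda/3}.$$

For the lower tail, Lemma 5 gives $\mathbb EX'^2\le W(W+\Delta)$. Also

$$\mathbb EX''^2\le\Delta\Lambda W+2n^2e^{-\Lambda/2}\le2\Delta\Lambda W.$$

Hence $\mathbb EX^2\le6(W^2+\Delta\Lambda W)$. Since $X\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\geq 0$ gives

$$\Pr[\bar X\le\mathbb EX-\epsilon W]\le\exp\Big(-\frac{T\epsilon^2W^2}{2\,\mathbb EX^2}\Big)\le e^{-\Lambda/12}.$$

We use this last bound only for $S=S_{\rm opt}$.

*Step 2, selection.* Condition on the realizations and on all the searches, and suppose that the upper bounds above hold, so that $\bar X\le2W$. The number of kept sets meeting $S$ is binomial with mean $\bar X/\omega$. After multiplication by $\omega$, it differs from $\bar X$ by more than $\epsilon W$ with probability at most $2e^{-k\Lambda/6}$.

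There are at most $(n+1)^k$ sets $S$, and $T$ is polynomial in $n$, $1/\epsilon$ and $\Lambda$. A union bound completes the proof. ∎

**Lemma 8.** If $U\ge OPT$, Algorithms 2 and 3 together make $\tilde O(n^{3/4}K)$ calls and do $\tilde O(mn^{3/4}K)$ other work, in expectation.

*Proof.* Lemma 6(iv) covers Algorithm 2.

Step 1 of Algorithm 3 has at most $2n\Gamma K/\nu$ trials in expectation. Each trial has at most one cut and $\tilde O(m)$ other work. By Lemmas 4(i) and 6(ii), the expected total number of passed tests is at most

$$\frac\Gamma\omega\,\mathbb E\sum_uy_ub(u)\le\frac{\Gamma\rho nK}\nu.$$

In Step 2, edges are sampled only when needed, and their states are stored. For each edge $(s,x)$ with $x\notin Z$, we list the realizations in which it is live by drawing geometric gaps. This takes expected time $\tilde O(1+Tq_x)$. Realizations with no such live edge are skipped. By Lemma 6(i), all the forward simulations together cost

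$$\tilde O\big(m+mT\min\{1,6\theta\}\big)=\tilde O(m\Delta K).$$

Every selected root is reached by $s$. So, in expectation, the searches of Step 2 expand $u$ at most $b(u)/\omega$ times and test at $u$ at most $y_ub(u)/\omega$ times. By Lemma 6(ii), they cost $\tilde O(mK)$ work and at most $\rho nK/\nu$ calls. ∎

### D. The Complete Algorithm

> **Algorithm 4**
>
> 1. For each power of two $U\in[\epsilon/n^3,2n]$, make $\Lambda$ independent runs of Algorithms 2 and 3. Abandon a run if it fails, or if it exceeds eight times either bound of Lemma 8.
> 2. Take a completed run with the smallest $U$. If there is none, return $\emptyset$.
> 3. Choose a set $S'$ of $k-|Z|$ nodes greedily for $\hat f$, and return $S'\cup Z$.

**Theorem 1.** For every MP instance, every $\epsilon\in(0,1)$ and every $N\ge2$, Algorithm 4, with $\epsilon$ divided by a suitable constant, returns a set $S^*$ of at most $k$ seeds such that

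$$f(S^*)\ge(1-1/e-\epsilon)\,OPT$$

with probability at least $1-1/N$. Its expected running time is

$$\tilde O\big(mn^{3/4}\epsilon^{-2}\min\{k,1/\epsilon\}\big).$$

*Proof.* **Performance guarantee.** First suppose that all calls are ideal. Some guess lies in $[OPT,2\,OPT]$. By Lemmas 6(iii) and 8 and Markov's inequality, each run with that guess completes with probability at least $5/8$. So, except with negligible probability, the chosen run has $U\le2\,OPT$.

By Lemmas 6 and 7, each run has negligible probability of completing with estimates that violate Lemma 7. There are $O(\Lambda^2)$ runs, so we may assume that no run does.

The function $\hat f$ is a weighted coverage function. For such a function, $j$ greedy steps achieve a fraction $1-e^{-j/k}$ of the value of any set of $k$ nodes [17]. Here $j\ge(1-\epsilon)k$, so this fraction is at least $1-1/e-\epsilon$. With $W\le2\,OPT$, we obtain

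$$\begin{aligned}f(S'\cup Z)&\ge f(Z)+\hat f(S')-4\epsilon W\\&\ge f(Z)+(1-1/e-\epsilon)f_Z(S_{\rm opt})-7\epsilon W\\&\ge(1-1/e-15\epsilon)\,OPT.\end{aligned}$$

The last step uses $f(Z)+f_Z(S_{\rm opt})\ge OPT$. Rescaling $\epsilon$ absorbs this loss and the loss from Sec. II.

The total number of calls is polynomial in $n$, $1/\epsilon$ and $\Lambda$. Each real call can be coupled with an ideal call except with probability $e^{-\Lambda}$. For large $C$, the total failure probability is thus at most $1/N$.

**Running time.** Each run makes $\tilde O(n^{3/4}K)$ calls and does $\tilde O(mn^{3/4}K)$ other work. Each call takes expected time $\tilde O(m)$, whatever its input. The greedy step is nearly linear in $n$ and the total size of the kept sets, and that size is bounded by the work already done. ∎

### E. Comparison with Existing Works

To our knowledge, no worst-case bound below order $mn$ was previously known for MP. For fixed $\epsilon$, Theorem 1 improves on (1) by a factor of at least $n^{1/4}$, up to logarithms, on every instance. When $OPT_L=O(1+\max_1)$, the factor is at least $kn^{1/4}$.

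Tong et al. [7] approximate the total number of users who escape the misinformation. This total includes users who were never at risk, so their guarantee does not transfer to $f$. Simpson, Srinivasan and Thomo [8] count saved users, in a variant where the positive cascade crosses every edge. Their running time contains an instance-dependent factor. Simpson, Hashemi and Lakshmanan [9] use importance sampling in a temporal model and obtain data-dependent approximation ratios.

The algorithms of [5], [6] treat a single cascade. The next section shows that their nearly linear running time cannot extend to MP without a faster algorithm for cycle detection.

## V. A Barrier to Nearly Linear Time

The *$k$-Cycle Hypothesis* [18], [19] states the following. For every $\gamma>0$ there is a constant $d$ such that no randomized algorithm detects a directed cycle of length $d$ in a graph with $h$ edges in $O(h^{2-\gamma})$ time. We reduce this problem to MP with one seed.

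### A. A Gadget with No Good Seed

We need a source of misinformation that reaches many targets together, although no single seed is likely to reach a given target. We build it from critical branching, which Sadeh, Cohen and Kaplan [20] used to construct cascades of large variance.

Let $Q\ge100$ be an integer, $\tau=Q^2$ and $w=Q^7$. The gadget has nodes $(t,x)$ with $0\le t\le\tau$ and $x\in\mathbb Z_w$. Choose independent uniform shifts $r_t\in\mathbb Z_w$. For $t<\tau$, join $(t,x)$ to $(t+1,x)$ and to $(t+1,x+r_t)$ by edges of probability $1/2$. All copies of the gadget use the same shifts.

An *output* of the gadget is an outside node that receives an edge of probability $1/Q$ from every node of layer $\tau$. A gadget node *fires* an output if it has a live path inside the gadget followed by one of these edges, also live. The *root* is a uniformly random node of layer 0. It *survives* if it reaches layer $\tau$.

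**Lemma 9.** With probability at least $0.99$ over the shifts, the following hold with absolute constants.

- **(a)** The root survives with probability $O(1/\tau)$. It fires a given output with probability at least $1/\tau$.
- **(b)** With probability $O(1/(\tau Q))$, the root survives but does not fire a given output.
- **(c)** Let $u$ be any node of this or another copy of the gadget. The probability that $u$ fires a given output and the root survives is $O(1/(\tau Q))$.

*Proof.* First consider the binary tree with edge probabilities $1/2$. The probability $x_t$ of firing an output across $t$ layers satisfies $x_0=1/Q$ and $x_{t+1}=x_t-x_t^2/4$. Equivalently,

$$\frac1{x_{t+1}}=\frac1{x_t}+\frac1{4-x_t}.$$

The survival probability $\sigma_t\ge x_t$ obeys the same recurrence with $\sigma_0=1$. Hence $\sigma_\tau\le4/\tau$ and $x_\tau\ge1/(Q+\tau/3)\ge2/\tau$. Moreover, $1/x_t-1/\sigma_t$ is nonincreasing. Therefore

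$$\sigma_\tau-x_\tau\le Q\sigma_\tau^2\le\frac{16}{\tau Q}.$$

Map the tree to the gadget. The cluster of the root can be coupled with the tree cluster, unless two reached tree nodes of the same layer have the same image. A fixed pair collides with probability $1/w$ over the shifts. The expected number of reached pairs in layer $t$ is $t/4$. So, for at least 99% of the shifts, the coupling fails with probability at most $100\tau^2/w=100/(\tau Q)$. By translation symmetry this holds for every root. This proves (a) and (b).

For (c), note that the expected number of live paths from a fixed node to any later layer is 1. So is the expected number from layer 0 to a fixed node. Thus $u$ fires the output with probability at most $1/Q$, and its cluster $C_u$ in the gadget has expected size at most $\tau+1$.

Condition on $C_u$ and on the edges leaving its nodes. The root survives while avoiding $C_u$ with probability $O(1/\tau)$. It reaches $C_u$ with probability at most $|C_u|/w$. The probability in (c) is therefore at most $O(1/(\tau Q))+(\tau+1)/w$. ∎

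### B. The Reduction

**Theorem 2.** Fix $\alpha\in(0,1]$ and $0\le\delta<1/19$. Suppose that a randomized algorithm finds an $\alpha$-approximation for MP with $k=1$, with probability at least $2/3$, in expected time $O(m^{1+\delta})$. Then, for every fixed $d$, a directed cycle of length $d$ in a graph with $h$ edges can be detected in randomized time

$$h^{2-(1-19\delta)/17}\operatorname{polylog}h.$$

In particular, the $k$-Cycle Hypothesis fails.

*Proof.* We use color coding [21]. Color the nodes randomly with $\mathbb Z_d$, and keep only the edges from a color $i$ to the color $i+1$. Split each node of color 0 into a copy with its outgoing edges and a copy with its incoming edges. In the resulting acyclic graph $F$, a path between the two copies of a node is a cycle of length $d$. A given cycle produces such a path with probability at least $d^{-d}$. It therefore suffices to decide whether any of $O(h)$ given pairs is joined by a path in $F$.

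Let $\kappa$ be a large integer constant, depending on $\alpha$. After increasing $h$ by a constant factor, we may assume that $F$ has at most $h$ nodes and edges, and that

$$h=DQ^8,\qquad Q=\kappa^2D^2$$

for an integer $D\geq 2$. Divide the pairs into batches of $DQ$, repeating pairs if necessary. Index a batch as $(a_{ij},b_{ij})$ with $1\le i\le D$ and $1\le j\le Q$. Fix shifts as in Lemma 9.

*The instance.* For each batch we build the following network. Edges have probability 1 unless stated otherwise. Let $\lambda=n^{-2}$, where $n$ is the number of its nodes other than $s$.

- There are gadgets $G_1,\dots,G_D$. The node $s$ has an edge of probability $\lambda/w$ to every node in their layers 0.
- There are copies $F_1,\dots,F_Q$ of $F$ and nodes $u_1,\dots,u_D$. In $F_j$, the node $a_{ij}$ is an output of $G_i$, and $b_{ij}$ has an edge to $u_i$.
- For each $i$ there is a group of $Q/D$ *hubs*, each with edges to $h$ leaves of its own. Each hub of group $i$ is an output of every gadget except $G_i$. It is also joined from $u_i$ by a private path of length $\tau+2$.
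- A reference node $o$ has edges to $h$ leaves of its own, and $p_{so}=\kappa D\lambda/\tau$.

The network has $O(Dw\tau+Qh)=O(Qh)$ nodes and edges. Put $\beta=Dh\lambda/\tau$. Then

$$\kappa\beta\le f(\{o\})\le2\kappa\beta.$$

By Lemma 1, up to an error of at most $\beta$, we may compute $f$ as if only one edge leaving $s$ were live. Apart from the edge to $o$, this means that the misinformation starts at the root of one gadget, and each gadget has weight $\lambda$.

*Case 1: some $a_{ij}$ reaches $b_{ij}$ in $F$.* The root of $G_i$ fires $a_{ij}$ with probability at least $1/\tau$. The misinformation then reaches all hubs of group $i$, and only through $u_i$. Hence

$$f(\{u_i\})\ge\frac QD\,h\,\frac\lambda\tau-\beta=(\kappa^2-1)\beta.$$

*Case 2: no pair of the batch is joined.* We show that every seed $u\ne o$ has value $O(\beta)$, with a constant independent of $\kappa$.

A leaf of $o$ has value at most $\beta$, and no other seed $u\neq o$ saves $o$ or its leaves. The gadget nodes contribute at most $D\lambda(\tau+1)\le\beta$ in total. All the other nodes are reached only when the root survives. By Lemma 9(a), any fixed set of $O(h)$ of them contributes $O(\beta)$. This accounts for the hubs, the nodes $u_i$ and the private paths, which have $O(Q\tau)$ nodes together.

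Next consider the leaves of hubs that the misinformation reaches although the root does not fire them. The root of $G_i$ cannot reach group $i$ at all, because no pair is joined. For the other groups, Lemma 9(b) bounds the total contribution by

$$Qh\cdot D\lambda\cdot O\Big(\frac1{\tau Q}\Big)=O(\beta).$$

It remains to count the saved nodes in the copies $F_j$, and the saved leaves of hubs that the root fires. Such hubs are at distance $\tau+2$ from $s$. There are three kinds of seed.

- A leaf, a hub, or an inner node of a private path reaches the leaves of at most one hub and no copy of $F$. It contributes $O(\beta)$.
- A node of some $F_j$, or a node $u_i$, is at distance at least $\tau+2$ from every hub. It saves no leaf of a fired hub, and it reaches at most one copy of $F$. It contributes $O(\beta)$.
- A gadget node can save nodes of $F_j$, or leaves of a fired hub, only by firing the corresponding output. Its gadget has at most $2Q$ outputs, and each accounts for at most $h$ such nodes. By Lemma 9(c), it contributes $2Qh\cdot D\lambda\cdot O(1/(\tau Q))=O(\beta)$.

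*Conclusion.* For large $\kappa$, the set $\{o\}$ is the only $\alpha$-approximate solution in Case 2, and it is not $\alpha$-approximate in Case 1. A majority vote over $O(\log h)$ executions of the assumed algorithm thus decides each batch. Since $Qh=\Theta(D^{19})$ and $h=\Theta(D^{17})$, the expected total time is, up to logarithmic factors,

$$\frac h{DQ}(Qh)^{1+\delta}=O\big(h^2D^{19\delta-1}\big)=O\big(h^{2-(1-19\delta)/17}\big).$$

Stopping after a large constant multiple of the expected time gives a bounded-error algorithm with this worst-case running time. ∎

## VI. Conclusion and Future Work

The MP problem has a $(1-1/e-\epsilon)$-approximation in $\tilde O_\epsilon(mn^{3/4})$ time for every budget. Under the $k$-Cycle Hypothesis, it has no constant-factor approximation in nearly linear time, which answers the question of Tong and Du in the negative.

The two bounds do not match. On sparse networks, the optimal exponent is at most $7/4$ and, conditionally, at least $20/19$. The upper bound would improve if long uncut searches could be shown to be less dependent than Lemma 5 allows. The lower bound would improve with a smaller gadget. Our results are theoretical, and we have not evaluated the algorithm experimentally.

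## References

[1] G. Tong and D.-Z. Du, "Beyond uniform reverse sampling: A hybrid sampling technique for misinformation prevention," *INFOCOM*, 2019; corrected version, arXiv:1901.05149.

[2] C. Budak, D. Agrawal, and A. El Abbadi, "Limiting the spread of misinformation in social networks," *WWW*, 2011.

[3] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," *SODA*, 2014; revised version, arXiv:1212.0884.

[5] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[6] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[7] G. Tong et al., "An efficient randomized algorithm for rumor blocking in online social networks," arXiv:1701.02368, 2017.

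[8] M. Simpson, V. Srinivasan, and A. Thomo, "Reverse prevention sampling for misinformation mitigation in social networks," *ICDT*, 2020.

[9] M. Simpson, F. Hashemi, and L. V. S. Lakshmanan, "Misinformation mitigation under differential propagation rates and temporal penalties," arXiv:2206.11419, 2022.

[10] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523, 2026.

[11] G. Kozma and S. Nitzan, "A reduction of the θ(p_c) = 0 problem to a conjectured inequality," arXiv:2401.12397, 2024.

[12] "Exploration-based proof of the Kozma–Nitzan inequality," arXiv:2612.12949, 2026.

[13] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, vol. 12, 1984.

[14] M. Villén-Altamirano and J. Villén-Altamirano, "RESTART: A method for accelerating rare event simulations," *International Teletraffic Congress*, 1991.

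[15] Q. Guo, S. Wang, Z. Wei, and M. Chen, "Influence maximization revisited: Efficient reverse reachable set generation with bound tightened," *SIGMOD*, 2020.

[16] C. Beck, R. Impagliazzo, and S. Lovett, "Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits," *FOCS*, 2012.

[17] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[18] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein, "Algorithms and hardness for diameter in dynamic graphs," *ICALP*, 2019.

[19] A. Lincoln and N. Vyas, "Algorithms and lower bounds for cycles and walks: Small space and sparse graphs," *ITCS*, 2020.

[20] G. Sadeh, E. Cohen, and H. Kaplan, "Sample complexity bounds for influence maximization," arXiv:1907.13301, 2019.

[21] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, vol. 42, 1995.
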